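# The Trade-off Between Convergence Rate and Computational Budget in Bayesian Optimisation Is Unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret guarantees of Bayesian optimisation (BO) rely on globally maximising an acquisition function, at a cost exponential in the dimension $D$. Tran-The et al. (2020) proposed to accept a slower rate in return for a cheaper maximisation, so that $T^{\alpha}$ operations give cumulative regret $T^{1-\Theta(\alpha/D)}$. We show that, under worst-case hardness assumptions on lattice problems, no algorithm can do substantially better. In every dimension we construct one stationary kernel on which GP-UCB has regret close to $\sqrt T$, while for every $\alpha\ge1$, every algorithm with budget $T^\alpha$ has regret at least $T^{1-\mathcal O(\alpha\log D/D)}$. The objective is a typical draw from the prior, and the algorithm knows the prior. We then consider the random Fourier feature version of the squared exponential kernel in high dimensions. Here polynomially many evaluations suffice for vanishing average regret. We prove that every polynomial time algorithm nevertheless has linear regret, already for a small constant lengthscale, unless learning with errors is easy.

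## 1 Introduction

Bayesian optimisation searches for the maximum of an expensive function using a Gaussian process (GP) prior. When the function is drawn from the prior, GP-UCB has cumulative regret $\mathcal O^*(\sqrt{DT\gamma_T})$ after $T$ evaluations (Srinivas et al. 2012). Here $\gamma_T$ is the maximum information gain and $\mathcal O^*$ hides logarithms. This guarantee ignores computation. Each iteration solves a non-convex problem in $D$ variables, and doing so by grid search takes $T^{\Theta(D)}$ operations.

One response is to assume more about the function, such as a low effective dimension (Wang et al. 2013) or additivity (Kandasamy et al. 2015). For the squared exponential (SE) and Matérn kernels, domain shrinking and random exploration also reduce the search (Salgia et al. 2021, 2024).

Another response keeps the general model and restricts the search, for example to lines (Kirschner et al. 2019). Tran-The et al. (2020) turned this into a trade-off. Their algorithm MS-UCB searches about $T^\alpha$ random subspaces of dimension $d$. Their regret bound, stated for all stationary kernels with regular sample paths, then has an extra term $T^{1-\alpha/(D-d)}$. Recovering the rate of GP-UCB again takes $T^{\Theta(D)}$ operations. *It has remained unknown whether this price belongs to their algorithm or to the problem itself.*

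Existing hardness results do not decide this. An optimistic acquisition step can be NP-hard (Dani et al. 2008), but that concerns one algorithm on worst-case inputs. Lower bounds for maximising typical Gaussian fields, such as that of Huang and Sellke (2022), cover restricted classes of algorithms. Lattice assumptions give average-case hardness for continuous learning problems (Bruna et al. 2021), $k$-SUM (Brakerski et al. 2021), and perceptrons and number partitioning (Vafa and Vaikuntanathan 2025). These are the closest results that we know, and none concerns GP sample paths or regret.

We show that the price belongs to the problem. Our contributions are as follows.

- **A nearly matching lower bound.** For every $D$ and $\eta\in(0,1)$ there is a stationary kernel with $\gamma_T=\mathcal O(T^\eta)$ on which every algorithm with budget $T^\alpha$ has regret at least $T^{1-C\alpha\log(2D/\eta)/D}$. One kernel serves all $\alpha\ge1$ and all large $T$ (Theorem 1).
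- **The cost of the GP-UCB rate.** Consequently, for fixed $\eta$, even regret $T^{0.99}$ needs $T^{\Omega(D/\log D)}$ operations.
- **Hardness for a prior used in practice.** For random Fourier features of the SE kernel, BO in high dimensions needs only polynomially many evaluations but superpolynomial time. As the lengthscale shrinks, efficient algorithms collect an arbitrarily small fraction of the maximum (Theorem 2).

The proofs build on several known ideas. Theorem 1 uses the iterative reduction of Regev (2009) and random sublattices as in Khot (2005). Related changes of modulus and group appear in Brakerski et al. (2013) and Gama et al. (2016). It also uses quiet planting (Juels and Peinado 2000; Achlioptas and Coja-Oghlan 2008). Theorem 2 uses the lossy matrices of Goldwasser et al. (2010), and Gaussian preimage sampling as in Gupte et al. (2022).

## 2 Preliminaries

We maximise $f\sim\mathcal{GP}(0,k)$ over $\mathcal X=[-1,1]^D$, where $k(\mathbf x,\mathbf x)\le1$. At iteration $t$ an algorithm selects $\mathbf x_t$ and observes $f(\mathbf x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. Its cumulative regret is $R_T=\sum_{t\le T}(\max_{\mathcal X}f-f(\mathbf x_t))$.

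### 2.1 Bayesian Optimisation

GP-UCB maximises $\mu_{t-1}+\sqrt\beta\,\sigma_{t-1}$, where $\mu_{t-1}$ and $\sigma_{t-1}^2$ are the posterior mean and variance. The quantity $\gamma_T$ is the maximum of $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ points. Tran-The et al. (2020) work under the following condition.

**Assumption 1 (Regular sample paths).** The kernel is stationary, and for some $a,b>0$ we have $\mathbb P[\sup_{\mathcal X}|\partial_if|>L]\le ae^{-(L/b)^2}$ for all $i$ and all $L>0$.

The achievable side of the trade-off follows from a standard argument (Srinivas et al. 2012; Russo and Van Roy 2014).

**Proposition 1.** Let $\Gamma=\sum_i\mathbb E\sup_{\mathcal X}|\partial_if|$, which is at most $abD$ under Assumption 1. GP-UCB on a regular grid of $N^D$ points, with $\beta=2\log(N^DT)$, satisfies
$$\mathbb ER_T\le\mathcal O\big(\sqrt{T\gamma_T\log(N^DT)}\big)+\Gamma T/N+1 .$$

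### 2.2 Computation and Lattices

An algorithm is a randomised program that knows $D$, $T$, $\sigma$ and the kernel. Our kernels are sums of cosines, supplied as a list of frequencies and weights. Reading an integer costs its length, and real numbers are read bit by bit. The *budget* is the total number of bit operations in the $T$ iterations.

We write the proofs in real arithmetic. The real numbers that we pass to a simulated algorithm have polynomially bounded densities. Computing with extra bits therefore reproduces the bits it reads, except with exponentially small probability. The overhead is polynomial, with an absolute exponent.

For a lattice $\Lambda\subset\mathbb R^n$, let $\Lambda^*$ be its dual and $\lambda_1(\Lambda)$ the length of its shortest nonzero vector. The problem $\mathrm{GapSVP}_{n^2}$ asks, given $\Lambda$ and $d$, whether $\lambda_1\le d$ or $\lambda_1>n^2d$. Inputs are integer bases with entries of at most $n^3$ bits.

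**Assumption 2 (Worst-case lattice hardness).** There is $\delta>0$ such that, for all large $n$, no quantum circuit of size $2^{\delta n}$ solves $\mathrm{GapSVP}_{n^2}$ on all inputs.

Exponential hardness for polynomial approximation factors is a standard conjecture in lattice cryptography (see Aggarwal et al. 2023). Theorem 2 needs only the following classical assumption.

**Assumption 3 (Learning with errors, LWE).** For any constant $c_1\ge1$, let $q$ be the least prime above $n^{c_1+1}$. Let $\mathbf A\in\mathbb Z_q^{N\times n}$ and $\mathbf s\in\mathbb Z_q^n$ be uniform, with $N=n^{\mathcal O(1)}$, and let $\mathbf e\sim\mathcal N(0,n^{-2c_1}\mathbf I)$. Circuits of polynomial size distinguish $(\mathbf A,\mathbf{As}/q+\mathbf e\bmod1)$ from a uniform pair with advantage at most $n^{-\omega(1)}$. The *exponential form* of the assumption says the same for size $2^{o(n)}$.

Each form follows from the corresponding worst-case quantum hardness of GapSVP for all polynomial factors (Regev 2009; Peikert et al. 2017).

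Put $\rho_r(\mathbf v)=e^{-\pi\|\mathbf v\|^2/r^2}$, summed when applied to a set. Let $\mathcal D_{\Lambda,r}$ be the distribution on $\Lambda$ proportional to $\rho_r$. To *decode $\Lambda$ at distance $d$* is to return the closest lattice vector to any target within distance $d$ of $\Lambda$. We use four published facts.

1. If $r\le\lambda_1(\Lambda)/\sqrt n$, then $\rho_r(\Lambda\setminus\{0\})\le2^{-n}$ (Micciancio and Regev 2007, Lemma 3.2).
2. Decoding at distance $2^{-n}\lambda_1$ takes polynomial time (Babai 1986).
3. Given $d<\lambda_1(\Lambda)/2$ and an oracle that decodes $\Lambda$ at distance $d$, a polynomial time quantum algorithm samples $\mathcal D_{\Lambda^*,\sqrt n/(\sqrt2d)}$. Its total variation error is at most $2^{-c_0n}$ for an absolute $c_0>0$ (Regev 2009, Lemma 3.14 and its proof).
4. $\mathrm{GapSVP}_{n^2}$ reduces in randomised polynomial time to decoding at distance $\lambda_1/(2n)$ in the same dimension (Lyubashevsky and Micciancio 2009).

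## 3 Proposed Method

We turn a program that maximises typical sample paths into one that decodes arbitrary lattices. The link is a noisy system of linear equations. We hide its solution as a peak of a sample path, at about the height of the natural maximum. A program that finds natural maxima must then sometimes find the hidden peak.

### 3.1 Kernel Description

For frequencies $W=(\mathbf w_1,\dots,\mathbf w_m)$ and $\mathbf g\in\mathbb C^m$, define
$$f_{W,\mathbf g}(\mathbf x)=\frac1{\sqrt m}\sum_{j=1}^m\operatorname{Re}\big(\bar g_je^{\mathrm i\langle\mathbf w_j,\mathbf x\rangle}\big).$$
Call $\mathbf g$ *standard* if its real and imaginary parts are independent $\mathcal N(0,1)$ variables. Then $f_{W,\mathbf g}$ is a GP with the stationary kernel
$$k_W(\mathbf x,\mathbf x')=\frac1m\sum_j\cos\langle\mathbf w_j,\mathbf x-\mathbf x'\rangle .$$
This is the sparse spectrum prior (Rahimi and Recht 2007; Lázaro-Gredilla et al. 2010). Its rank is at most $2m$, so $\gamma_T\le m\log(1+T/\sigma^2)$. Moreover $|f_{W,\mathbf g}|\le\|\mathbf g\|$, and the supremum of $f_{W,\mathbf g}$ over any set is 1-Lipschitz in $\mathbf g$.

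**Definition 1 (Components and solvers).** Fix $D$ and $\theta\in(0,1/2]$. Let $K=\lceil4/\sqrt\theta\rceil$ and $m=\lceil e^{\theta n}\rceil$, and let $P$ be the least prime that is at least $(10K)^{n/D}$.

A *component of size $n$* is $f=f_{W,\mathbf g}$, where $\mathbf g$ is standard and $\mathbf w_j=\pi\mathbf a_j$ for independent uniform $\mathbf a_j\in\{0,\dots,P-1\}^D$.

A *solver* is a randomised circuit that, given $(W,\mathbf g)$, returns $\hat{\mathbf x}$ with $f(\hat{\mathbf x})\ge\max f-5$. It must succeed with probability at least $1/n$ over its input and its coins.

A component has period 2 in each coordinate, so we identify $\mathcal X$ with the torus $\mathbb R^D/2\mathbb Z^D$. Statements about components are for $n\to\infty$ with $D$ and $\theta$ fixed. In particular, $\log P=\Theta(n)$.

**Lemma 1.** For every $W$, a component satisfies $\sup|\partial_if|\le\pi P\sup|f|$ and $\mathbb E[\sup|f|\mid W]=\mathcal O(\sqrt n)$. There is a deterministic $u=(1-o(1))\sqrt{2D\log P}$ such that, with probability $1-o(1/n)$, both $\max f\ge u+6$ and $\sup|f|\le n$.

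### 3.2 The Proposed Algorithm

Write $\mathsf e(t)=e^{2\pi\mathrm it}$.

**Definition 2 (Noisy equation).** A *noisy equation* for $\mathbf s\in\mathbb Z_P^D$ is a random pair $(\mathbf a,\zeta)\in\mathbb Z_P^D\times\mathbb C$ with $|\zeta|=1$ that has two properties. Each value of $\mathbf a$ has probability $P^{-D}(1+\mathcal O(2^{-n}))$. For some $\nu\in[m^{-1/10},1]$, uniformly in $\mathbf a$,
$$\mathbb E[\zeta\mid\mathbf a]=\nu\,\mathsf e(\langle\mathbf a,\mathbf s\rangle/P)+\mathcal O(2^{-n}).$$

The bias $\nu$ may be exponentially small. Allowing this keeps $K$ constant, which is what gives a lower bound in fixed dimension.

> **Algorithm 1: Solving noisy equations by maximisation**
>
> **Input:** a solver and $m^2+m$ i.i.d. noisy equations.
>
> 1. Repeat the following trial $m$ times, each time with $m$ fresh equations $(\mathbf a_j,\zeta_j)$.
>    - Draw a uniform $\boldsymbol\xi\in\mathcal X$, a standard $\mathbf g^0$, and a uniform $\tau\in\{e^{-i/n}:i=0,\dots,n^2\}$.
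>    - Set $\mathbf w_j=\pi\mathbf a_j$ and $g_j=g_j^0+\tau\zeta_je^{\mathrm i\langle\mathbf w_j,\boldsymbol\xi\rangle}$.
>    - Run the solver on $(W,\mathbf g)$ to obtain $\hat{\mathbf x}$.
>    - Round $P(\hat{\mathbf x}-\boldsymbol\xi)/2$ to the nearest integer vector and record it modulo $P$.
> 2. Using the last $m$ equations, return the recorded $\mathbf s'$ with the largest score $\frac1m\sum_j\operatorname{Re}\big(\zeta_j\,\mathsf e(-\langle\mathbf a_j,\mathbf s'\rangle/P)\big)$.

## 4 Convergence Analysis

The reduction has three steps. We pass to a sparser lattice, use its dual to produce noisy equations, and solve them by Algorithm 1. All proofs are in the Supplementary Material.

**Lemma 2 (Sparsifying the lattice).** Let $\Lambda\subset\mathbb R^n$ be a lattice and $h:\Lambda\to\mathbb Z_P^D$ a uniformly random homomorphism. With probability $1-e^{-\Omega(n)}$, the map $h$ is onto and $\lambda_1(\ker h)\ge2K\lambda_1(\Lambda)$.

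**Lemma 3 (Producing equations).** Let $h:\Lambda\to\mathbb Z_P^D$ be an onto homomorphism with kernel $\Lambda'$. Let $d\le\lambda_1(\Lambda)/n$, and let $\mathbf t$ be within distance $d$ of $\mathbf y\in\Lambda$. From $\mathbf t$ and a sample of $\mathcal D_{\Lambda'^*,r}$, where $r=\sqrt n/(\sqrt2Kd)$, one can compute in polynomial time a noisy equation for $h(\mathbf y)$.

**Lemma 4 (Solving equations).** Algorithm 1 returns $\mathbf s$ with probability $1-\exp(-e^{\Omega(n)})$, uniformly over noisy equations for $\mathbf s$.

Iterating these steps along a chain of sublattices shows that components are hard to maximise.

**Proposition 2.** Under Assumption 2 there is $c\in(0,1/2]$, depending only on $\delta$, with the following property. For every fixed $D$ and $\theta\le c$, and all large $n$, no solver has size at most $e^{cn}$.

Adding components on a sequence of scales gives our main result.

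**Theorem 1.** Under Assumption 2 there is a constant $C$, depending only on $\delta$, for which the following holds. For every $D\ge1$ and $\eta\in(0,1)$ there is a kernel that satisfies Assumption 1 with $a=2$ and $b=1$, has $\gamma_T=\mathcal O(T^\eta)$, and has these two properties.

- For every $\alpha\ge1$, every algorithm with budget $T^\alpha$ satisfies, for all large $T$,
$$\mathbb ER_T\ge T^{\,1-C\alpha\log(2D/\eta)/D}.$$
- For every $\alpha\ge\alpha_0$, where $\alpha_0$ is an absolute constant, some algorithm with budget $T^\alpha$ satisfies
$$\mathbb ER_T\le\mathcal O^*\big(T^{(1+\eta)/2}+T^{\,1-\alpha/(2D)}\big).$$

Next we let $D$ grow and draw the frequencies from $\mathcal N(0,\ell^{-2}\mathbf I)$. Then $k_W$ is the random Fourier feature approximation of the SE kernel with lengthscale $\ell$. We assume $D^2\le m\le D^{\mathcal O(1)}$ and write $z=\sqrt{D\log D}$.

This time we hide periods in the sample path. Periods lower the maximum, so an algorithm that cannot detect them cannot exceed the lowered value.

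**Lemma 5 (Bounding the true maximum).** Let the $\mathbf w_j$ be independent $\mathcal N(0,\mathbf I)$ vectors, let $\mathbf g$ be standard, and let $1\le S\le D^{\mathcal O(1)}$. For large $D$,
$$\mathbb E\max_{[-S,S]^D}f_{W,\mathbf g}\ge\sqrt{2D\log(Sz/20)}-D^{2/5}.$$

**Lemma 6 (Bounding a periodic maximum).** Fix $W$ and a sublattice $\Lambda\subset\mathbb Z^D$ of index $I$ such that $\langle\mathbf w_j,\mathbf y\rangle\in2\pi\mathbb Z$ for all $j$ and all $\mathbf y\in\Lambda$. For standard $\mathbf g$ and every integer $N\ge1$,
$$\mathbb E\sup_{\mathbb R^D}f_{W,\mathbf g}\le\sqrt{2\log(IN^D)}+\frac1{2N}\Big(\frac Dm\sum_j\|\mathbf w_j\|^2\Big)^{1/2}.$$

**Lemma 7 (Lifting to Gaussian frequencies).** A randomised polynomial time procedure maps any $\mathbf b_1,\dots,\mathbf b_m\in(\mathbb R/\mathbb Z)^D$ to frequencies $W$ and a sublattice $\Lambda_0\subset\mathbb Z^D$ of index at most $16^D$. They satisfy $\mathbb E\|\mathbf w_j\|^2=\mathcal O(D)$, with an absolute constant, and
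$$\langle\mathbf w_j,\mathbf y\rangle/2\pi\equiv\langle\mathbf b_j,\mathbf y\rangle\pmod1\qquad\text{for all }\mathbf y\in\Lambda_0 .$$
If the $\mathbf b_j$ are independent and uniform, then $W$ is within total variation $m^{-2}$ of $m$ independent $\mathcal N(0,\mathbf I)$ vectors.

**Theorem 2 (For random features of the SE kernel).** Let $D^2\le m\le D^{\mathcal O(1)}$. Draw independent $\mathbf w_j\sim\mathcal N(0,\ell^{-2}\mathbf I)$ and then $f\sim\mathcal{GP}(0,k_W)$. Under Assumption 3, every algorithm with budget $D^{\mathcal O(1)}$ obeys the following bounds for large $D$, even if it is given $\mathbf g$ as well as $W$.

- If $\ell\le\ell_0$ is fixed, where $\ell_0>0$ is an absolute constant, then
$$\mathbb ER_T\ge\tfrac12\log(1/\ell)\,T\sqrt{D/\log D}.$$
- If $\ell=D^{-\kappa}$ with $\kappa>0$ fixed, then
$$\frac1T\sum_{t\le T}\mathbb Ef(\mathbf x_t)\le\frac{1+o(1)}{\sqrt{1+2\kappa}}\;\mathbb E\max_{\mathcal X}f .$$

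Under the exponential form of Assumption 3, these bounds hold for budgets $2^{o(D/\log D)}$ and $2^{o(D)}$ respectively. In both cases, GP-UCB with unlimited computation has $\mathbb ER_T=\mathcal O^*(\sqrt{DmT})$.

## 5 Discussion

**On the Logarithmic Factor.** The exponents in Theorem 1 differ by a factor $\log D$, which we have not removed for a single kernel. If the kernel may depend on the horizon, as is usual in minimax bounds, then $\log(2D/\eta)$ improves to $\log(2\alpha/\eta)$. This is shown at the end of the proof for Theorem 1. For each fixed $\alpha\ge\alpha_0$ and $\eta$, the best regret exponent over this class of kernels is therefore $1-\Theta(1/D)$.

**On the Assumptions.** Some complexity assumption is necessary. If $\mathrm P=\mathrm{NP}$, the grid maximisation in Proposition 1 takes polynomial time, with an exponent independent of $D$. Quantum computation enters Theorem 1 only through Fact 3.

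**On the Kernels.** The kernel of Theorem 1 is built for the purpose. It shows that stationarity, regular sample paths and small information gain together do not make BO tractable. Theorem 2 concerns the sample paths that Thompson sampling and predictive entropy search maximise in practice (Hernández-Lobato et al. 2014), and it applies already to a draw from the prior. Neither theorem covers the exact SE or Matérn prior.

**On Local Search.** For polynomial budgets, the bound (5) in the proof for Theorem 2 does not grow with the search space. By Lemma 5, it is at most the expected maximum over one box whose side is a fixed multiple of $\ell$. Thus no efficient algorithm searching the whole cube outperforms an exhaustive search of a single such box.

## 6 Conclusion

Under lattice assumptions, convergence rate must be traded for computation in BO, even with a correct and known prior. The exchange rate proposed by Tran-The et al. (2020) is optimal up to a logarithm in the exponent. For random feature priors in high dimensions, the gap between evaluations and computation is superpolynomial. Whether the exact SE prior has such a gap remains open.

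# Supplementary Material

## Proof for Proposition 1

Take the grid of cell centres. Let $\mathbf x^\circ$ be its best point and $U_t$ the acquisition function. Then $\mathbb E[\max f-f(\mathbf x^\circ)]\le\Gamma/N$. Summing Gaussian tails over the grid gives $\mathbb E[f(\mathbf x^\circ)-U_t(\mathbf x^\circ)]\le N^De^{-\beta/2}=1/T$.

Also $U_t(\mathbf x^\circ)\le U_t(\mathbf x_t)$ and $\mathbb E[U_t(\mathbf x_t)-f(\mathbf x_t)]=\sqrt\beta\,\mathbb E\sigma_{t-1}(\mathbf x_t)$. Sum over $t$, and apply Cauchy–Schwarz with $\sum_t\sigma_{t-1}^2(\mathbf x_t)\le2\gamma_T/\log(1+\sigma^{-2})$ (Srinivas et al. 2012). ∎

## Proof for Lemma 1

The derivative bound is Bernstein's inequality for trigonometric polynomials. It implies that $\sup|f|$ is at most twice the maximum of $|f|$ on a regular grid with $7PD$ points per axis. This grid has $e^{\mathcal O(n)}$ points, and each value is $\mathcal N(0,1)$. Hence $\mathbb E[\sup|f|\mid W]=\mathcal O(\sqrt n)$ and $\mathbb P[\sup|f|>n]\le e^{\mathcal O(n)-n^2/8}$.

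Now consider the $P^D$ points $2\mathbf s/P$. For $\mathbf s\ne\mathbf s'$, their covariance is an average of $m$ independent variables $\cos(2\pi\langle\mathbf a_j,\mathbf s-\mathbf s'\rangle/P)$ of mean zero. By Hoeffding's inequality, all these covariances are at most $1/n$, except with probability $P^De^{-m/(2n^2)}$.

For such $W$, Sudakov–Fernique comparison with independent variables gives $\mathbb E[\max f\mid W]\ge(1-o(1))\sqrt{2D\log P}$. By Gaussian concentration, $\max f$ falls $n^{1/4}$ below this mean with probability at most $e^{-\sqrt n/2}$. Since $D\log P=\Theta(n)$, the claim follows. ∎

## Proof for Lemma 2

By a volume argument, $\Lambda$ has at most $(4K+1)^n\le(5K)^n$ vectors shorter than $2K\lambda_1(\Lambda)$. For large $n$ we have $P\ge2K$, so none of the nonzero ones lies in $P\Lambda$. Each of them therefore lies in $\ker h$ with probability $P^{-D}\le(10K)^{-n}$. The union bound gives $2^{-n}$. Finally, $h$ fails to be onto with probability at most $P^{D-n}$. ∎

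## Proof for Lemma 3

Let $\mathbf v\sim\mathcal D_{\Lambda'^*,r}$. The map $\mathbf y'\mapsto\mathsf e(\langle\mathbf v,\mathbf y'\rangle)$ is a character of $\Lambda$ that is trivial on $\Lambda'$. It therefore equals $\mathsf e(\langle\mathbf a(\mathbf v),h(\mathbf y')\rangle/P)$ for a unique $\mathbf a(\mathbf v)\in\mathbb Z_P^D$, which is found by linear algebra. We output $\mathbf a(\mathbf v)$ and $\zeta=\mathsf e(\langle\mathbf v,\mathbf t\rangle)$.

Poisson summation gives $\mathbb E\,\mathsf e(\langle\mathbf v,\mathbf x\rangle)=\rho_{1/r}(\Lambda'+\mathbf x)/\rho_{1/r}(\Lambda')$ for every $\mathbf x$. Expanding the indicator of $\mathbf a(\mathbf v)=\mathbf a$ in characters, we obtain
$$\mathbb E\big[\zeta\,\mathbf 1_{\mathbf a(\mathbf v)=\mathbf a}\big]=\frac{P^{-D}}{\rho_{1/r}(\Lambda')}\sum_{\mathbf y'\in\Lambda}\mathsf e\big(\langle\mathbf a,h(\mathbf y')\rangle/P\big)\,\rho_{1/r}(\mathbf t-\mathbf y').\tag{1}$$
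The term $\mathbf y'=\mathbf y$ has modulus
$$\nu=e^{-\pi r^2\|\mathbf t-\mathbf y\|^2}\ge e^{-\pi n/(2K^2)}\ge e^{-\pi\theta n/32}\ge m^{-1/10}.$$

For $\mathbf y'\ne\mathbf y$ we have $\|\mathbf t-\mathbf y'\|\ge\|\mathbf y-\mathbf y'\|/2$. These terms therefore total at most $\rho_{2/r}(\Lambda\setminus\{0\})$ in modulus. When $n\ge3K$ we have $2/r\le\lambda_1(\Lambda)/\sqrt n$, so Fact 1 bounds this by $2^{-n}$. Likewise $1\le\rho_{1/r}(\Lambda')\le1+2^{-n}$.

Taking $\mathbf t=\mathbf y=0$ in (1) gives the required law of $\mathbf a(\mathbf v)$. Dividing (1) by this law gives the conditional mean of $\zeta$. ∎

## Proof for Lemma 4

We first show that one trial records $\mathbf s$ with probability at least $e^{-o(n)}$.

**The signal strength.** Let $u$ be as in Lemma 1, and put $\tau^*=u/(\nu\sqrt m)$. For large $n$, $m^{-1/2}\le\tau^*\le m^{-1/3}$. With probability at least $1/(n^2+1)$, the trial draws $\tau\in[e^{-1/n}\tau^*,\tau^*]$. Fix such a $\tau$ and put $\lambda=\tau\nu\sqrt m\in[e^{-1/n}u,u]$.

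**The planted law.** Let $\mathbb P_0$ be the law under which $(W,\mathbf g)$ describes a component and $\mathbf x_0$ is independent and uniform on the torus. Let $\mathbb P_\lambda$ be obtained from it by adding $\lambda m^{-1/2}e^{\mathrm i\langle\mathbf w_j,\mathbf x_0\rangle}$ to each $g_j$. The Gaussian shift formula gives
$$\frac{d\mathbb P_\lambda}{d\mathbb P_0}=\exp\big(\lambda f_{W,\mathbf g}(\mathbf x_0)-\lambda^2/2\big).\tag{2}$$

In the trial, set $\mathbf x_0=2\mathbf s/P+\boldsymbol\xi$. The pair $(\mathbf x_0,W)$ is within total variation $\mathcal O(m2^{-n})$ of uniform. Given this pair, the $g_j$ are independent, and
$$g_j=g_j^0+\lambda m^{-1/2}e^{\mathrm i\langle\mathbf w_j,\mathbf x_0\rangle}+X_j+\mathcal O(2^{-n}).$$
Here the last term is deterministic. The variable $X_j$ is centred, independent of $g_j^0$, and satisfies $|X_j|\le2\tau$.

View $X_j$ as a vector in $\mathbb R^2$, and let $X_j'$ be an independent copy. The $\chi^2$ divergence of $g_j^0+X_j$ from $g_j^0$ equals
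$$\mathbb Ee^{\langle X_j,X_j'\rangle}-1\le\mathbb E\langle X_j,X_j'\rangle^2\le16\tau^4 ,$$
where we used $e^x\le1+x+x^2$ for $|x|\le1$. This also bounds the Kullback–Leibler divergence. By Pinsker's inequality, the law of $(\mathbf x_0,W,\mathbf g)$ in the trial is within total variation $\mathcal O(\sqrt m\,\tau^2+m2^{-n})=e^{-\Omega(n)}$ of $\mathbb P_\lambda$.

**Finding the peak.** Put $\varepsilon=1/(\pi DPn)$. Under $\mathbb P_0$, the solver succeeds and the event of Lemma 1 holds with probability at least $1/(2n)$. In that case $f(\hat{\mathbf x})\ge u+1$. The derivative bound then gives $f\ge u$ on the box $\|\mathbf x-\hat{\mathbf x}\|_\infty\le\varepsilon$. The independent point $\mathbf x_0$ lies in this box with probability $\varepsilon^D$. By (2),
$$\mathbb P_\lambda\big[\|\mathbf x_0-\hat{\mathbf x}\|_\infty\le\varepsilon\big]\ge\frac{\varepsilon^D}{2n}\,e^{\lambda u-\lambda^2/2}\ge e^{-o(n)},$$
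because $\lambda u-\lambda^2/2\ge\lambda^2/2=D\log P-o(n)$. This dominates the total variation error. Since $\varepsilon<1/P$, the rounding returns $\mathbf s$ on this event.

**Amplification.** All $m$ trials miss $\mathbf s$ with probability at most $\exp(-me^{-o(n)})$. The score of $\mathbf s'$ has mean $\nu\mathbf 1_{\mathbf s'=\mathbf s}+\mathcal O(2^{-n})$. By Hoeffding's inequality, all $P^D$ scores are within $\nu/4$ of their means, except with probability $2P^De^{-m\nu^2/32}$. Both failure probabilities are $\exp(-e^{\Omega(n)})$. ∎

## Proof for Proposition 2

Suppose solvers of size $e^{cn}$ exist for infinitely many $n$. For these $n$ we build a quantum circuit for $\mathrm{GapSVP}_{n^2}$.

By Fact 4, it suffices to decode a given lattice $\Lambda$ at distance $\lambda_1/(2n)$. We may assume that we know $d\in[\lambda_1/(2n),\lambda_1/n]$. Indeed, we can try polynomially many powers of two and keep the closest lattice vector returned.

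Apply Lemma 2 repeatedly to get $\Lambda=\Lambda_0\supset\dots\supset\Lambda_n$, with $\Lambda_{l+1}=\ker h_l$. Each $\Lambda_l$ contains $P^n\Lambda$, and a basis of polynomial length is computable in polynomial time. Put $d_l=K^ld$. Except with probability $e^{-\Omega(n)}$, every $h_l$ is onto and
$$\lambda_1(\Lambda_l)\ge2^l\,n\,d_l .$$

For $l=n,\dots,0$ we construct a deterministic classical circuit $\mathcal C_l$ that decodes $\Lambda_l$ at distance $d_l$. Fact 2 provides $\mathcal C_n$.

Given $\mathcal C_{l+1}$, use it as the oracle in Fact 3 to draw $m^2+m$ samples of $\mathcal D_{\Lambda_{l+1}^*,r}$, where $r=\sqrt n/(\sqrt2Kd_l)$. Draw also all the coins for Algorithm 1. These samples and coins are then fixed, and they define $\mathcal C_l$. On a target $\mathbf t$ within distance $d_l$ of $\mathbf y\in\Lambda_l$, the circuit does the following.

1. It forms the equations of Lemma 3 and runs Algorithm 1 to obtain $h_l(\mathbf y)$.
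2. It finds $\mathbf y_0\in\Lambda_l$ with $h_l(\mathbf y_0)=h_l(\mathbf y)$.
3. It returns $\mathbf y_0+\mathcal C_{l+1}(\mathbf t-\mathbf y_0)$.

If step 1 is correct, the output is $\mathbf y$, because $\mathbf y-\mathbf y_0\in\Lambda_{l+1}$ and $d_l\le d_{l+1}$.

Every target that can occur is the input or a query from Fact 3, shifted by at most $n$ vectors $\mathbf y_0$. So there are at most $2^{\mathrm{poly}(n)}$ such targets. With exact samples, Lemma 4 and a union bound show that step 1 is correct on all of them simultaneously, except with probability $e^{-\Omega(n)}$. This justifies calling $\mathcal C_l$ in superposition. The sampling error adds at most $(m^2+m)2^{-c_0n}$ per level, which is exponentially small if $c$ is small enough.

Each $\mathcal C_l$ calls $\mathcal C_{l+1}$ only once, so their sizes add. The whole construction therefore has size $e^{\mathcal O(cn)}$ for large $n$, with an absolute constant in the exponent. If $c$ is small enough in terms of $\delta$, this contradicts Assumption 2. ∎

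## Proof for Theorem 1

Let $c$ be as in Proposition 2. Let $C_0\ge1$ be an absolute constant that bounds the exponent of the simulation below. Put $A=2C_0/c$ and $\theta=\eta/(2AD)$.

Let $f_l$, for $l\ge1$, be independent components of sizes $n_l=5^ln_0$, where $n_0$ is large. Write $m_l$, $P_l$ and $\mathbf g_l$ for their parameters and coefficients. Then $m_l\le2P_l^{\eta/2}$. Bertrand's postulate gives $P_l\le2(10K)^{n_l/D}$, and hence $P_{l+1}\ge(P_l/2)^5$. Define
$$f(\mathbf x)=\sum_{l\ge1}P_l^{-5}f_l(P_l^3\mathbf x).$$
Given the list $\mathcal W$ of all frequencies, $f$ is a stationary GP on the torus with variance at most 1. We show that almost every $\mathcal W$ gives a kernel as claimed.

**Regularity.** The $l$-th term has partial derivatives bounded by $\pi P_l^{-1}\|\mathbf g_l\|$, and $\mathbb E\|\mathbf g_l\|\le2P_l^{1/4}$. So the series converges in $C^1$ almost surely. For large $n_0$ and every $\mathcal W$, we have $\mathbb E\sup|\partial_if|\le0.1$ and $\operatorname{Var}\partial_if\le0.01$. For $L\ge0.8$, Gaussian concentration gives
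$$\mathbb P[\sup|\partial_if|>L]\le e^{-50(L-0.1)^2}\le e^{-L^2}.$$
For $L<0.8$ we have $2e^{-L^2}>1$. Thus Assumption 1 holds.

**Information gain.** The function $\log\det(\mathbf I+\cdot)$ is subadditive on positive semidefinite matrices. We bound the terms with $P_l\le T$ by their rank and the others by their trace. This gives
$$\gamma_T\le\sum_{P_l\le T}m_l\log(1+T/\sigma^2)+\sum_{P_l>T}\frac{TP_l^{-10}}{2\sigma^2}=\mathcal O(T^\eta).$$

**Maximising $f$ maximises each component.** Fix $l$. Let $F$ be the sum of the terms before the $l$-th, and $G$ the sum of those after it. Let $H$ be the supremum of the absolute second derivative of $F$ along directions $\mathbf v$ with $\|\mathbf v\|_\infty\le1$. Uniformly in $\mathcal W$, as $l\to\infty$,
$$\mathbb EH\le\sum_{j<l}\pi^2D^2P_j^3\,\mathbb E\|\mathbf g_j\|=o(P_l),\qquad\mathbb E\sup|G|=o(P_l^{-5}).$$

The function $F$ is periodic, so its gradient vanishes at a maximiser $\mathbf x_F$. The function $f_l(P_l^3\,\cdot)$ has period $2P_l^{-3}$, so it has a maximiser $\mathbf x'$ with $\|\mathbf x'-\mathbf x_F\|_\infty\le P_l^{-3}$. Hence $F(\mathbf x')\ge\max F-HP_l^{-6}$. Comparing $f(\mathbf x')$ with $f(\mathbf x)$ gives, for every $\mathbf x$,
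$$\max f_l-f_l(P_l^3\mathbf x)\le P_l^5\big(\max f-f(\mathbf x)\big)+\Delta_l .\tag{3}$$
Here $\Delta_l=H/P_l+2P_l^5\sup|G|$, so $\mathbb E[\Delta_l\mid\mathcal W]=o(1)$.

**From low regret to a solver.** Fix an algorithm and an integer $\alpha\ge1$, and stop the algorithm after $T^\alpha$ operations. Put $T_l=\exp(n_l/(A\alpha))$. Let $\mathcal B_l$ be the event, determined by $\mathcal W$, that
$$\mathbb E[R_T\mid\mathcal W]\le TP_l^{-5}\quad\text{for some }1\le T\le T_l .$$

Consider the following circuit, whose input describes $f_l$. It draws the other components with $P_j\le T_l$ and omits the remaining ones from the observations. It draws a frequency of an omitted component only when the algorithm reads it. The primes short enough to be read are wired into the circuit. It runs the algorithm for every horizon $T\le T_l$. Among all the points $P_l^3\mathbf x_t$, it returns the best for $f_l$, up to an error of 1. For large $l$, its size is at most $(T_l^\alpha m_l)^{C_0}\le e^{cn_l}$.

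The omitted part of $f$ has expected supremum norm $\mathcal O(T_l^{-4})$. The observations carry Gaussian noise, so by Pinsker's inequality the omission changes the law of any one run by $\mathcal O(T_l^{-7/2})$ in total variation.

Suppose $\mathcal W\in\mathcal B_l$, and take a horizon that witnesses this. By (3), the best point of the true run has expected gap at most 2 for $f_l$. By Markov's inequality, its gap is at most 4 with probability at least $1/2$. So the circuit returns a point with gap at most 5 with probability at least $\mathbb P[\mathcal B_l]/3$. Proposition 2 now gives $\mathbb P[\mathcal B_l]\le3/n_l$ for large $l$.

**The lower bound.** By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal B_l$ occur. There are countably many algorithms and integers $\alpha$, so almost every $\mathcal W$ has this property for all of them. Fix such a $\mathcal W$.

For large $T$, take the least $l$ with $T_l\ge T$. Then $n_l\le5A\alpha\log T$, and so
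$$\mathbb ER_T>TP_l^{-5}\ge2^{-5}\,T^{\,1-25A\alpha\log(10K)/D}.$$
Since $K=\lceil4\sqrt{2AD/\eta}\rceil$, the first claim follows. Rounding a real $\alpha$ up to an integer at most doubles $C$.

**The upper bound.** Truncating the series evaluates the kernel to any inverse polynomial accuracy in $T^{\mathcal O(1)}$ operations. The matrices $\mathbf K+\sigma^2\mathbf I$ have condition number $\mathcal O(T)$. So the acquisition values at one grid point, over all iterations and to accuracy $1/T$, cost at most $T^{\alpha_0/2}$ operations for an absolute $\alpha_0$ and large $T$. These errors add $\mathcal O(1)$ to the regret. Now apply Proposition 1 with $N=\lfloor T^{\alpha/(2D)}\rfloor$. ∎

**A kernel that depends on the horizon.** Take one component, multiplied by $P^{-2}$, with $n=\lceil A\alpha\log T\rceil$ and $\theta=\eta/(2A\alpha)$. For large $T$ and every $W$, Lemma 1 gives Assumption 1 as above, and $m=\mathcal O(T^{\eta/2})$ gives $\gamma_T\le T^\eta$. Suppose an algorithm with budget $T^\alpha$ had $\mathbb ER_T\le TP^{-2}$ for every $W$. Markov's inequality would then give a solver of size at most $e^{cn}$. So for some $W$ its regret exceeds $TP^{-2}\ge T^{1-C\alpha\log(2\alpha/\eta)/D}$. ∎

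## Proof for Lemma 5

Put $\varepsilon=8/\sqrt{\log D}$ and $\Delta=D^{-1/3}$. The unit ball has volume at most $(5/\sqrt D)^D$. Hence $[-S,S]^D$ contains an $\varepsilon$-separated set $\mathcal G$ of $N=\lceil(Sz/20)^D\rceil$ points. Let $u=\sqrt{2\log N}$. For large $D$, we have $D\log D\le u^2=\mathcal O(D\log D)$.

By Hoeffding's inequality, $|k_W(\mathbf x,\mathbf x')-e^{-\|\mathbf x-\mathbf x'\|^2/2}|\le\Delta$ for all pairs in $\mathcal G$, except with probability $2N^2e^{-m\Delta^2/2}=e^{-\Omega(D^{4/3})}$. Fix such a $W$.

Let $Z$ count the points of $\mathcal G$ where $f\ge u$. Gaussian tail bounds give $1/(4u)\le\mathbb EZ\le1$. For two points with correlation $\varrho$, the tail of their sum gives
$$\mathbb P[f(\mathbf x)\ge u,\,f(\mathbf x')\ge u]\le e^{-u^2/(1+\varrho)}\le\min\big\{N^{-1}e^{-u^2(1-\varrho)/4},\;N^{-2}e^{\varrho u^2}\big\}.$$
We split the pairs by their distance $r$.

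- **Case $\varepsilon\le r\le1$.** Here $1-\varrho\ge r^2/3-\Delta\ge r^2/4$. Each point has at most $(2j+3)^D\le(5j)^D$ neighbours with $j\varepsilon\le r<(j+1)\varepsilon$. These pairs contribute at most $\sum_{j\ge1}(5je^{-4j^2})^D\le1$ to $\mathbb EZ^2$.
- **Case $1<r\le\log D$.** Here $1-\varrho\ge1/3$, and each point has $e^{\mathcal O(D\log\log D)}$ such neighbours. The contribution is at most $e^{\mathcal O(D\log\log D)-u^2/12}\le1$.
- **Case $r>\log D$.** Here $\varrho\le2\Delta$, so the contribution is at most $e^{2\Delta u^2}$.

Thus $\mathbb EZ^2\le4e^{2\Delta u^2}$. The second moment inequality gives $\mathbb P[\max f\ge u]\ge e^{-2\Delta u^2}/(64u^2)$. Gaussian concentration then forces
$$u-\mathbb E[\max f\mid W]\le\sqrt{4\Delta u^2+2\log(64u^2)}=\mathcal O\big(D^{1/3}\sqrt{\log D}\big).$$
For the exceptional $W$, the expected maximum is nonnegative. Averaging over $W$ proves the lemma. ∎

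## Proof for Lemma 6

By periodicity, the supremum is attained on a union of $I$ unit cubes. Split them into $IN^D$ cubes of side $1/N$.

Let $\mathbf v\sim\mathcal N(0,\frac1m\sum_j\mathbf w_j\mathbf w_j^\top)$. Since $2(1-\cos t)\le t^2$, we have $\mathbb E(f(\mathbf x)-f(\mathbf x'))^2\le\mathbb E\langle\mathbf v,\mathbf x-\mathbf x'\rangle^2$. By the Sudakov–Fernique inequality, the expected supremum on one small cube is at most $\mathbb E\|\mathbf v\|_1/(2N)$. This is at most the second term of the bound.

The supremum on each small cube is 1-subgaussian about its mean. Taking the maximum over all cubes therefore adds at most $\sqrt{2\log(IN^D)}$. ∎

## Proof for Lemma 7

Let $J=\lceil8\log_2m\rceil$, and let $p$ be a prime in $[8^J,16^J]$. For large $D$, split the coordinates into blocks of sizes between $J$ and $2J$. For each block $B$, draw a uniform $\mathbf a_B\in\mathbb Z_p^B$. Define
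$$\Lambda_0=\{\mathbf y\in\mathbb Z^D:\langle\mathbf a_B,\mathbf y_B\rangle\equiv0\bmod p\text{ for all }B\}.$$
Its index is at most $p^{D/J}\le16^D$.

We treat each block of each $\mathbf b_j$ independently, and drop the indices. Let $\psi$ be the density of $\mathbf w/2\pi\bmod1$ for $\mathbf w\sim\mathcal N(0,\mathbf I)$ on the block. Put
$$\bar\psi(\mathbf b)=\frac1p\sum_{t\in\mathbb Z_p}\psi(\mathbf b+t\mathbf a/p).$$
Given $\mathbf b$, choose $t$ with probability proportional to $\psi(\mathbf b+t\mathbf a/p)$. Then draw $\mathbf w$ from $\mathcal N(0,\mathbf I)$ conditioned on $\mathbf w/2\pi\equiv\mathbf b+t\mathbf a/p\pmod1$.

Given $t$, the coordinates of $\mathbf w$ are independent discrete Gaussians on cosets of $2\pi\mathbb Z$. Their second moments are bounded by an absolute constant. The procedure takes polynomial time because $p=m^{\mathcal O(1)}$. The congruence on $\Lambda_0$ holds by construction.

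If $\mathbf b$ had density $\bar\psi$, then $\mathbf b+t\mathbf a/p$ would have density $\psi$, and $\mathbf w$ would be exactly Gaussian. For uniform $\mathbf b$, the total variation error is therefore at most $\frac12\|\bar\psi-1\|_2$.

The Fourier coefficient of $\bar\psi$ at $\mathbf y$ is $e^{-\|\mathbf y\|^2/2}$ if $\langle\mathbf a,\mathbf y\rangle\equiv0\bmod p$, and zero otherwise. Unless $p$ divides $\mathbf y$, this congruence has probability $1/p$. Using $\sum_{y\in\mathbb Z}e^{-y^2}\le2$, we get
$$\mathbb E_{\mathbf a}\|\bar\psi-1\|_2^2\le4^J/p+4^Je^{1-p^2}\le2^{1-J}.$$
Summing over the blocks and over $j$, the total error is at most $mD\,2^{-J/2}\le m^{-2}$. ∎

## Proof for Theorem 2

Rescale so that the lengthscale is 1 and the domain is $[-S,S]^D$, with $S=1/\ell$. Let $\hat{\mathbf x}$ be the point selected at a uniformly random iteration.

For a polynomial budget, take $n=\lceil\sqrt D\rceil$. For one of the larger budgets $B$, choose $n\ge\sqrt D$ with $\log B=o(n)$ and $n=o(D\log S/\log D)$. Fix $c_1$ such that $n^{-c_1}\le1/(mDS)$, and let $q$ be as in Assumption 3. In all cases, $n\log q=o(D\log S)$.

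**The test.** The input is $\mathbf A\in\mathbb Z_q^{D\times n}$ together with $\mathbf b_1,\dots,\mathbf b_m$. The test obtains $W$ from Lemma 7, draws a standard $\mathbf g$, and runs the algorithm on $f=f_{W,\mathbf g}$. It accepts with probability $V/m$, where $V$ is $f(\hat{\mathbf x})$ clipped to $[0,m]$.

**Uniform inputs.** Let $v$ be the value of $\mathbb Ef(\hat{\mathbf x})$ under the true prior. Clipping loses at most $\mathbb E(\|\mathbf g\|-m)_+\le\mathbb E\|\mathbf g\|^2/(4m)=1/2$. The error of Lemma 7 loses at most $1/m$. Hence $\mathbb EV\ge v-1$.

**LWE inputs.** Suppose $\mathbf b_j=\mathbf{As}_j/q+\mathbf e_j$, with independent secrets and errors. Put $\mathbf w_j^0=\mathbf w_j-2\pi\mathbf e_j$ and
$$\Lambda=\{\mathbf y\in\Lambda_0:\mathbf A^\top\mathbf y\equiv0\bmod q\}.$$
This lattice has index at most $16^Dq^n$ in $\mathbb Z^D$. For $\mathbf y\in\Lambda$,
$$\langle\mathbf w_j^0,\mathbf y\rangle/2\pi\equiv\langle\mathbf s_j,\mathbf A^\top\mathbf y\rangle/q\equiv0\pmod1 .$$
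So Lemma 6 applies to $f^0=f_{W^0,\mathbf g}$. The functions $f$ and $f^0$ are close on the domain:
$$\mathbb E\sup|f-f^0|\le\frac{2\pi S}{\sqrt m}\sum_j\mathbb E|g_j|\,\mathbb E\|\mathbf e_j\|_1=\mathcal O(m^{-1/2}).$$
Also $V\le\sup f+|f(0)|$. Lemma 6 with $N=\lceil z\rceil$, together with Jensen's inequality, gives
$$\mathbb EV\le\sqrt{2D\log(32z)+2n\log q}+C_1\sqrt{D/\log D},\tag{4}$$
where $C_1$ is an absolute constant.

**Comparing the two cases.** Suppose $v$ exceeds the right side of (4) by 2 for infinitely many $D$. Then the test has advantage at least $1/m$. A hybrid argument over the $m$ secrets gives advantage $m^{-2}$ against one LWE instance with $D$ samples. This contradicts Assumption 3. Hence, for large $D$,
$$v\le\sqrt{2D\log(32z)+2n\log q}+(C_1+1)\sqrt{D/\log D}.\tag{5}$$

If $S$ is fixed, the main square roots in Lemma 5 and in (5) are both $(1+o(1))\sqrt{D\log D}$. Their squares differ by $2D\log(S/640)-o(D)$. Therefore
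$$\mathbb ER_T/T\ge\big(\log(S/640)-C_1-1-o(1)\big)\sqrt{D/\log D}.$$
This gives the first claim once $S$ exceeds an absolute constant.

If $S=D^\kappa$, then (5) gives $v\le(1+o(1))\sqrt{D\log D}$. Lemma 5 gives $\mathbb E\max f\ge(1-o(1))\sqrt{(1+2\kappa)D\log D}$. This proves the second claim.

Finally, in the original scaling $\mathbb E\Gamma\le D\sqrt{2m}/\ell$ and $\gamma_T\le m\log(1+T/\sigma^2)$. Proposition 1 with $N=\lceil TDm/\ell\rceil$ gives the bound for GP-UCB. ∎
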